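# Persistence Identifies Options: A Method of Moments for Hierarchical Imitation Learning with Non-Markov High-Level Policies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hierarchical Imitation Learning (HIL) seeks an expert's hidden options from a record of its states and actions. Existing guarantees assume a Markov high-level policy. We show that this assumption can be replaced by persistence: the high-level policy may depend arbitrarily on time and on past states and options, provided every selected option lasts at least three steps. We need three non-degeneracy conditions. The options available at a state have linearly independent action distributions, all actions at a state can lead to the same next states, and each state–option pair occurs with positive frequency as the third of seven steps without a switch. One unsegmented demonstration of length $T$ then gives all low-level policies with error $\tilde O(T^{-1/2})$. The running time and the error constant are polynomial in the problem size and the inverse non-degeneracy constants. The high-level policy is also identified, up to the names of the options at each state. The threshold is sharp: a minimum duration of two steps does not give identifiability.

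*Keywords:* Imitation Learning, Options, Semi-Markov processes, Identifiability, Method of Moments, Sum of squares.

## 1. INTRODUCTION

In the options framework (Sutton et al., 1999), a high-level policy decides which of several low-level policies controls the agent. *Hierarchical Imitation Learning* (HIL) tries to recover both levels from demonstrations in which the active option is not recorded. The usual approach models the option as a hidden Markov variable. This leads to Expectation-Maximization algorithms (Daniel et al., 2016), which have local convergence guarantees (Zhang and Paschalidis, 2021). It also leads to the globally consistent method of moments of Nguyen et al. (2023), which builds on Hsu et al. (2012). That method needs a stationary process and full-rank option transitions. Its authors ask for weaker conditions and for an extension to semi-Markov options.

The Markov assumption is restrictive, since a demonstrator may count steps, follow a plan, or change strategy over time. What distinguishes an option from a primitive action is that it lasts. We ask whether this property can identify the options without a model of how they are selected.

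Several earlier results are related. Melnyk and Banerjee (2017) give a spectral algorithm for hidden semi-Markov models, which computes sequence probabilities but does not estimate parameters. Three observations known to share a latent value identify a mixture under rank conditions (Allman et al., 2009; Anandkumar et al., 2014), and Anandkumar et al. (2015) exploit topics that persist over known blocks of words. In HIL the block boundaries are hidden. Müller and Stadtmüller (1999) and Hao et al. (2023) use the spacing of unknown change points to estimate a noise variance from lagged differences. Such differences require the observation law to stay fixed between changes, whereas the action law of an option changes whenever the state does. Balsells-Rodas et al. (2024) identify switching models under arbitrary regime processes, using Gaussian components. This does not apply to finite action spaces, where a mixture of action distributions is again an action distribution.

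The main contribution of this paper is a polynomial-time method of moments for experts whose options last at least three steps (Theorem 3.7). Under the rank, transition and coverage assumptions of Section 2, it recovers the low-level policies for every high-level policy that depends on past states and options. It needs neither stationarity nor mixing, and it is not told the number of options. The key step is a system of cubic equations whose solutions include the true action distributions and never leave their convex hull (Theorem 3.3). We prove the latter fact by a sum-of-squares identity of constant degree, so that it survives a semidefinite relaxation.

We also identify the high-level policy (Theorem 3.4). For semi-Markov options, given known dynamics and two further coverage conditions, we estimate the semi-Markov kernel with polynomial dependence on the durations considered (Theorem 3.8). Section 4 shows that three steps cannot be reduced to two, and that neither the transition assumption nor the coverage assumption can be dropped.

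*Notation:* Bold letters denote vectors, matrices and tensors. We write $X_{i:j}=(X_i,\dots,X_j)$, $\boldsymbol e_a$ for a unit coordinate vector, $\mathbf 1$ for the all-ones vector, and $\boldsymbol A^+$ for the Moore–Penrose inverse. The tensor product is $\otimes$, and $\boldsymbol M\times_J\boldsymbol G$ is the contraction of $\boldsymbol M$ with $\boldsymbol G$ along the modes in $J$. The remaining modes keep their numbers. Vector norms are Euclidean unless marked. For a polynomial $q$, $\|q\|_1$ and $\|q\|_2$ are norms of its coefficient vector. Running times count arithmetic operations.

## 2. PROBLEM FORMULATION

This section describes the class of experts and states our assumptions.

### 2.1 Options with a General High-Level Policy

States, actions and options take values in finite sets $\mathcal S$, $\mathcal A$ and $\mathcal O$, with $|\mathcal S|=\zeta$ and $|\mathcal A|=\alpha\ge2$. A nonempty set $\mathcal O_s\subseteq\mathcal O$ of options is available at state $s$. The first state has an arbitrary distribution, and for $t\ge1$,

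$$O_t\sim\pi^t_{hi}(\cdot\,|\,S_{1:t},O_{1:t-1}),\qquad A_t\sim\pi_{lo}(\cdot\,|\,S_t,O_t),\qquad S_{t+1}\sim\Phi(\cdot\,|\,S_t,A_t),$$

where $O_t\in\mathcal O_{S_t}$. The kernels $\pi^t_{hi}$ are arbitrary.

**Remark 2.1.** The model includes any high-level controller with private memory that is updated from states, options and its own randomness. Semi-Markov controllers and the upper levels of a deeper hierarchy are examples. As in Nguyen et al. (2023), past actions influence the choice of option only through the states.

### 2.2 The HIL Problem

The learner observes $S_{1:T+1}$ and $A_{1:T}$, with $T\ge7$. It knows neither the policies, nor the sets $\mathcal O_s$, nor $\Phi$.

**Definition 2.1.** For $o\in\mathcal O_s$, the vector $\boldsymbol\pi_{s,o}=\pi_{lo}(\cdot|s,o)\in\mathbb R^\alpha$ is a *skill* at $s$. The matrix $\boldsymbol\Pi_s$ has these skills as its columns, and $\Delta_s$ is their convex hull. The rows of $\boldsymbol\Pi_s^+$ are denoted $\boldsymbol\lambda_{s,o}^{\mathrm T}$. For $o\notin\mathcal O_s$ we set $\boldsymbol\pi_{s,o}=\boldsymbol\lambda_{s,o}=\mathbf 0$.

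**Definition 2.2.** In a sequence of options, a *switch* is a pair of adjacent unequal entries, and a *run* is a maximal constant stretch. The sequence is *persistent* if every run other than the first and the last has length at least three. Equivalently, any four consecutive entries contain at most one switch.

We use four assumptions, with constants $\gamma,\kappa,\rho\in(0,1]$ and $\eta\ge0$.

**Assumption 1.** (Independent Skills). Each $\boldsymbol\Pi_s$ has full column rank, with smallest singular value at least $\gamma$.

**Assumption 2.** (Shared Successors). If $\Phi(s'|s,a)>0$ for some $a$, then $\Phi(s'|s,a')\ge\kappa$ for all $a'$.

**Assumption 3.** (Persistence). At most $\eta T$ of the windows $O_{t:t+6}$ fail to be persistent.

**Assumption 4.** (Coverage). For every $s$ and $o\in\mathcal O_s$, at least $\rho T$ indices $t$ satisfy $S_{t+2}=s$ and $O_t=\dots=O_{t+6}=o$.

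**Remark 2.2.** Assumptions 1 and 2 are quantitative forms of Assumptions 1 and 4 of Nguyen et al. (2023). Assumption 1 implies $|\mathcal O_s|\le\alpha$ and $\|\boldsymbol\lambda_{s,o}\|\le1/\gamma$. Assumptions 3 and 4 concern only the realized sequence. The main case is $\eta=0$, and positive $\eta$ allows occasional short runs.

## 3. SEMIDEFINITE METHOD OF MOMENTS

We first construct moments that do not involve a model of the high-level policy. We then characterize the skills by polynomial equations in these moments, and relax the equations to a semidefinite program.

### 3.1 Moments along Routes

Following Nguyen et al. (2023), we divide out the transition probabilities. Define

$$\boldsymbol y_t=\frac{\kappa\,\boldsymbol e_{A_t}}{\Phi(S_{t+1}|S_t,A_t)},\qquad \nu(s,o,s')=\sum_a\boldsymbol\pi_{s,o}[a]\,\Phi(s'|s,a).$$

Let $\nu_t=\nu(S_t,O_t,S_{t+1})$. By Assumption 2, $\nu_t\in[\kappa,1]$ and the entries of $\boldsymbol y_t$ lie in $[0,1]$. Let $\mathcal F$ be the $\sigma$-field generated by $S_{1:T+1}$ and $O_{1:T}$.

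**Lemma 3.1.** Under Assumption 2, the actions are independent given $\mathcal F$, and $\mathbb E[\boldsymbol y_t|\mathcal F]=(\kappa/\nu_t)\,\boldsymbol\pi_{S_t,O_t}$.

**Proof.** In the joint probability of all states, options and actions, $a_t$ appears only in the factor $\boldsymbol\pi_{s_t,o_t}[a_t]\,\Phi(s_{t+1}|s_t,a_t)$. The actions are therefore conditionally independent, and the conditional law of $A_t$ is this factor divided by $\nu_t$. By Assumption 2, $\Phi(S_{t+1}|S_t,a)$ is positive for every $a$, so it cancels in the expectation. □

A *route* is a sequence $r\in\mathcal S^8$. For a persistent word $w\in\mathcal O^7$, let

$$W_r(w)=\frac1T\sum_{t=1}^{T-6}\mathbb I\{S_{t:t+7}=r,\ O_{t:t+6}=w\}\prod_{j=0}^6\frac{\kappa}{\nu_{t+j}},$$

and let $W_r(w)=0$ for all other words. These weights are nonnegative and sum to at most one. The moment of the route is

$$\boldsymbol M_r=\sum_wW_r(w)\;\boldsymbol\pi_{r_1,w_1}\otimes\dots\otimes\boldsymbol\pi_{r_7,w_7}.\tag{1}$$

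To estimate it, let $\hat\Phi$ be the empirical transition frequencies. Define $\hat{\boldsymbol y}_t$ like $\boldsymbol y_t$, with $\max(\hat\Phi,\kappa)$ in place of $\Phi$, and set

$$\hat{\boldsymbol M}_r=\frac1T\sum_{t=1}^{T-6}\mathbb I\{S_{t:t+7}=r\}\;\hat{\boldsymbol y}_t\otimes\dots\otimes\hat{\boldsymbol y}_{t+6}.\tag{2}$$

For $\delta\in(0,1)$, put

$$\ell=\log\frac{4\zeta^8\alpha^7T}{\delta},\qquad \xi=\eta+\frac{10}{\kappa}\sqrt{\frac{\zeta\alpha\ell}{T}}.\tag{3}$$

**Lemma 3.2.** Under Assumption 2, the following holds with probability at least $1-\delta$. If Assumption 3 is satisfied, then every entry of every $\hat{\boldsymbol M}_r-\boldsymbol M_r$ is at most $\xi$ in absolute value.

**Proof.** First use $\boldsymbol y_t$ in place of $\hat{\boldsymbol y}_t$ in (2). By Lemma 3.1, the conditional mean given $\mathcal F$ is $\boldsymbol M_r$ plus the contribution of the non-persistent windows, which is at most $\eta$ in each entry. Changing one action changes an entry by at most $7/T$. By McDiarmid's inequality and a union bound, all entries are within $7\sqrt{\ell/(2T)}$ of their conditional means, with probability at least $1-\delta/2$.

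Next, let $N(s,a)$ be the number of occurrences of $(s,a)$. The states that follow these occurrences are the first terms of an independent sample from $\Phi(\cdot|s,a)$. Apply Hoeffding's inequality with a union bound over $s,a,s'$ and all sample sizes up to $T$. With probability at least $1-\delta/2$, it gives $|\hat\Phi-\Phi|(s'|s,a)\le\sqrt{\ell/(2N(s,a))}$ for all observed $(s,a)$ and all $s'$. The map $x\mapsto\kappa/\max(x,\kappa)$ is $\kappa^{-1}$-Lipschitz, so

$$\sum_t\|\hat{\boldsymbol y}_t-\boldsymbol y_t\|_\infty\le\frac1\kappa\sum_{s,a}\sqrt{\frac{N(s,a)\ell}{2}}\le\frac1\kappa\sqrt{\frac{\zeta\alpha T\ell}{2}}.$$

Each time lies in at most seven windows. Passing to $\hat{\boldsymbol y}_t$ therefore changes an entry by at most $(7/\kappa)\sqrt{\zeta\alpha\ell/(2T)}$. The three errors add up to at most $\xi$. □

### 3.2 Polynomial Equations for the Skills

Persistence gives a way to isolate one option. If the same option is active on both sides of a gap of one or two steps, then it is active inside the gap. Contracting (1) with the vectors $\boldsymbol\lambda$ around such gaps therefore leaves a product of skills. Since these vectors are unknown, we treat them as variables.

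Let $\mathcal K=\{(2,3,5),(3,4,6),(3,5,6)\}$. The variables are vectors $\boldsymbol u_2,\dots,\boldsymbol u_6,\boldsymbol x,\boldsymbol z\in\mathbb R^\alpha$, a matrix $\boldsymbol C\in\mathbb R^{\alpha\times\alpha}$, and a tensor $\boldsymbol G_K$ of order four for each $K\in\mathcal K$. Given a tensor $\boldsymbol M$ of order seven, write $\boldsymbol V=\boldsymbol M\times_{1,5,6,7}(\boldsymbol C\otimes\mathbf 1\otimes\mathbf 1)$. The system $\mathcal E(\boldsymbol M)$ is

$$\mathbf 1^{\mathrm T}\boldsymbol u_j=1\quad(2\le j\le6),\qquad \boldsymbol x^{\mathrm T}\boldsymbol u_2=1,\qquad \boldsymbol z^{\mathrm T}\boldsymbol u_4=1,\tag{4}$$

$$\boldsymbol u_i\otimes\boldsymbol u_j\otimes\boldsymbol u_k=\boldsymbol M\times_{K^c}\boldsymbol G_K\qquad\text{for }K=(i,j,k)\in\mathcal K,\tag{5}$$

$$\boldsymbol u_3\otimes\boldsymbol u_4=\boldsymbol V\times_2\boldsymbol x,\qquad \boldsymbol u_2\otimes\boldsymbol u_3=\boldsymbol V\times_4\boldsymbol z.\tag{6}$$

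Write each scalar equation as $h=0$. We write $f\equiv g$ if $f-g=\sum_hq_hh$ for polynomials $q_h$, called multipliers, with $\deg(q_hh)\le10$.

Fix a route $r$ and define the linear forms $p_j(o)=\boldsymbol\lambda_{r_j,o}^{\mathrm T}\boldsymbol u_j$. They are used only in the analysis.

**Theorem 3.3.** Let Assumption 1 hold. Let $\boldsymbol M$ have the form (1), with nonnegative weights $W$ of total mass at most one, supported on persistent words with $w_j\in\mathcal O_{r_j}$.

(i) If the constant word $o^7$ has positive weight, then $\mathcal E(\boldsymbol M)$ has a solution with $\boldsymbol u_3=\boldsymbol\pi_{r_3,o}$ and with all entries bounded in absolute value by $1/(\gamma^4W(o^7))$.

(ii) For every $b\in\mathcal O_{r_3}$ there are polynomials $q_{b,1},\dots,q_{b,2\alpha}$ of degree at most three such that

$$\boldsymbol u_3\equiv\sum_op_3(o)\,\boldsymbol\pi_{r_3,o},\qquad\sum_op_3(o)\equiv1,\qquad p_3(b)\equiv\sum_iq_{b,i}^2.\tag{7}$$

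The norms $\|\cdot\|_1$ of the $q_{b,i}$ and of all multipliers sum to at most $(\alpha/\gamma)^{O(1)}$. In particular, every real solution has $\boldsymbol u_3\in\Delta_{r_3}$.

**Proof.** Let $\bar W$ be the marginal of $W$ on the first five letters.

(i) Write $\boldsymbol\lambda_j=\boldsymbol\lambda_{r_j,o}$ and take

$$\boldsymbol u_j=\boldsymbol\pi_{r_j,o},\quad\boldsymbol x=\boldsymbol\lambda_2,\quad\boldsymbol z=\boldsymbol\lambda_4,\quad\boldsymbol C=\frac{\boldsymbol\lambda_1\otimes\boldsymbol\lambda_5}{\bar W(o^5)},\quad\boldsymbol G_K=\frac{\bigotimes_{j\notin K}\boldsymbol\lambda_j}{W(o^7)}.$$

Then (4) holds. Contracting mode $j$ with $\boldsymbol\lambda_j$ retains exactly the words with $w_j=o$. In (5) and (6), each uncontracted position lies in a gap of length at most two between positions contracted in this way. By persistence it also carries $o$, which proves (5) and (6). The bound follows from $\|\boldsymbol\lambda_j\|\le1/\gamma$ and $\bar W(o^5)\ge W(o^7)$.

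(ii) Define the linear forms

$$X(o)=\boldsymbol x^{\mathrm T}\boldsymbol\pi_{r_2,o},\qquad Z(o)=\boldsymbol z^{\mathrm T}\boldsymbol\pi_{r_4,o},\qquad\Gamma(o,o')=\boldsymbol\pi_{r_1,o}^{\mathrm T}\boldsymbol C\boldsymbol\pi_{r_5,o'}.$$

*The equations in option coordinates.* Each $j\in\{2,\dots,6\}$ belongs to some $K\in\mathcal K$. Sum (5) over the other two modes and use (4). This shows that $\boldsymbol u_j$ is congruent to a combination of the columns of $\boldsymbol\Pi_{r_j}$, with coefficients linear in $\boldsymbol G_K$. Applying $\mathbf I-\boldsymbol\Pi_{r_j}\boldsymbol\Pi_{r_j}^+$ gives $\boldsymbol u_j\equiv\sum_op_j(o)\boldsymbol\pi_{r_j,o}$. Substitution into (4) yields

$$\sum_op_j(o)\equiv1,\qquad\sum_oX(o)p_2(o)\equiv1,\qquad\sum_oZ(o)p_4(o)\equiv1.\tag{8}$$

This proves the first two relations in (7).

Each $(i,j,k)\in\mathcal K$ spans four consecutive positions, so no persistent word has both $w_i\ne w_j$ and $w_j\ne w_k$. Contracting (5) with the vectors $\boldsymbol\lambda$ gives

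$$p_i(o)\,p_j(o')\,p_k(o'')\equiv0\qquad\text{if }(i,j,k)\in\mathcal K\text{ and }o'\notin\{o,o''\}.\tag{9}$$

Now fix options $b\ne c$. The only persistent five-letter word with $(w_3,w_4)=(b,c)$ is $bbbcc$. The only one with $(w_2,w_3)=(b,c)$ is $bbccc$. Hence (6) gives

$$\begin{aligned}p_3(b)\,p_4(c)&\equiv\bar W(bbbcc)\,\Gamma(b,c)\,X(b),\\ p_2(b)\,p_3(c)&\equiv\bar W(bbccc)\,\Gamma(b,c)\,Z(c).\end{aligned}\tag{10}$$

We will show that $m=p_3(b)p_3(c)$ is congruent to a sum of two squares.

*Two options at position 3 determine the neighboring positions.* For any $o$, at least one of $b,c$ differs from $o$. So (9) gives $m\,p_j(o)p_6(o')\equiv0$ for $j\in\{4,5\}$ and $o\ne o'$. Using (8) twice,

$$m\,p_j(o)\equiv m\,p_j(o)p_6(o)\equiv m\,p_6(o),\qquad j\in\{4,5\}.$$

Thus $m\,p_4(o)\equiv m\,p_5(o)$. If $\{o,o'\}\ne\{b,c\}$, then one of $b,c$ lies outside $\{o,o'\}$, and (9) for the triple $(2,3,5)$ gives $m\,p_2(o)p_5(o')\equiv0$. Therefore

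$$m\,p_2(o)\,p_4(o')\equiv0\qquad\text{unless }\{o,o'\}=\{b,c\}.\tag{11}$$

Put $m_{bc}=m\,p_2(b)p_4(c)$ and $m_{cb}=m\,p_2(c)p_4(b)$. By (8) and (11), $m\equiv m_{bc}+m_{cb}$.

*Each of the two terms is a square.* By (11), $m_{bc}\,p_2(o)\equiv0$ for $o\ne b$. With (8), this gives

$$m_{bc}\equiv m_{bc}\sum_oX(o)p_2(o)\equiv m_{bc}X(b)p_2(b)\equiv m_{bc}X(b)\sum_op_2(o)\equiv m_{bc}X(b).$$

The same argument at position 4 gives $m_{bc}\equiv m_{bc}Z(c)$. Now $m_{bc}$ is the product of the two left-hand sides of (10). Consequently,

$$m_{bc}\equiv m_{bc}X(b)Z(c)\equiv\bar W(bbbcc)\,\bar W(bbccc)\,\big(\Gamma(b,c)X(b)Z(c)\big)^2.\tag{12}$$

The weights are nonnegative, so the right-hand side is the square of a cubic. Finally,

$$p_3(b)\equiv p_3(b)\sum_cp_3(c)\equiv p_3(b)^2+\sum_{c\in\mathcal O_{r_3}\setminus\{b\}}(m_{bc}+m_{cb}),$$

which proves the last relation in (7).

*Degrees and coefficients.* The first relation in (8) is derived in degree three, and the other two in degree four. The relation $m\,p_4(o)\equiv m\,p_5(o)$ is derived in degree six, (11) in degree seven, $m_{bc}\equiv m_{bc}X(b)$ in degree nine, and (12) in degree ten. The derivation has a bounded number of stages. Each relation is a sum of $\alpha^{O(1)}$ earlier relations or equations, multiplied by polynomials of norm $(\alpha/\gamma)^{O(1)}$. No step divides by a weight. This gives the stated bound. □

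Solutions other than skills can exist, because a switch near position 3 can produce a mixture of two skills. Theorem 3.3 shows that the skills can still be singled out, as the extreme solutions.

To recover the high-level policy, define the surrogate labels

$$\chi_t(o)=\kappa^{-1}\,\nu(S_t,o,S_{t+1})\,\boldsymbol\lambda_{S_t,o}^{\mathrm T}\boldsymbol y_t.\tag{13}$$

They satisfy $|\chi_t(o)|\le1/(\kappa\gamma)$. By Lemma 3.1, they are conditionally independent across times, and $\mathbb E[\chi_t(o)|\mathcal F]=\mathbb I\{O_t=o\}$.

**Theorem 3.4.** Fix an environment satisfying Assumption 2. Consider the experts that satisfy Assumption 1, whose option sequence is almost surely persistent, and for which each window described in Assumption 4 occurs with positive probability. Within this class, the law of the demonstration determines the set of skills at every state. It also determines $\pi^1_{hi},\dots,\pi^T_{hi}$ on all histories of positive probability, up to renaming the options at each state.

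**Proof.** By Lemma 3.1, the law of the demonstration determines $\mathbb E\boldsymbol M_r$, which has the form (1) with weights $\mathbb EW_r$. Collect the values of $\boldsymbol u_3$ over all solutions of $\mathcal E(\mathbb E\boldsymbol M_r)$ and all routes with $r_3=s$. By Theorem 3.3, this set lies in $\Delta_s$ and contains every skill at $s$. The skills are linearly independent, so they are exactly the vertices of its convex hull.

The skills determine (13), up to names. For every state sequence $s_{1:T+1}$ and option sequence $o_{1:T}$,

$$P(S_{1:T+1}=s_{1:T+1},\,O_{1:T}=o_{1:T})=\mathbb E\Big[\mathbb I\{S_{1:T+1}=s_{1:T+1}\}\prod_{t=1}^T\chi_t(o_t)\Big].$$

The kernels $\pi^t_{hi}$ are conditional distributions of this law. □

### 3.3 Semidefinite Relaxation

We use the moment relaxation of Lasserre (2001) and Parrilo (2003). Turning a sum-of-squares proof of identifiability into an estimator is an established technique (Barak et al., 2015; Hopkins and Li, 2018). Put

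$$\rho_0=\rho\,(\kappa/\zeta)^7,\qquad R=\frac1{\rho_0\gamma^4},\qquad\tau=2\alpha^5R^{10}\xi.$$

Let $\mathcal P_r$ be the set of linear functionals $L$ on polynomials of degree at most ten such that

$$L(1)=1,\qquad|L(\mu)|\le2R^{10},\qquad|L(\hat h\mu)|\le\tau,\qquad L(q^2)\ge-\tau\|q\|_2^2.\tag{14}$$

Here $\hat h$ ranges over the equations of $\mathcal E(\hat{\boldsymbol M}_r)$, $\mu$ over the monomials for which the argument has degree at most ten, and $q$ over the polynomials of degree at most three. The last condition is a linear matrix inequality. Thus $\mathcal P_r$ is the feasible set of a semidefinite program of size $\alpha^{O(1)}$.

**Lemma 3.5.** Suppose that Assumptions 1, 2 and 4 and the error bound of Lemma 3.2 hold. Let $\varepsilon=(\alpha/\gamma)^{c_0}\tau$, where $c_0$ is a sufficiently large absolute constant. Given $s$ and $\boldsymbol g$ with $\|\boldsymbol g\|\le1$, one can compute in polynomial time a vector $\boldsymbol v$ with

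$$\operatorname{dist}(\boldsymbol v,\Delta_s)\le\varepsilon,\qquad|\boldsymbol g^{\mathrm T}\boldsymbol v|\ge\max_{o\in\mathcal O_s}|\boldsymbol g^{\mathrm T}\boldsymbol\pi_{s,o}|-\varepsilon.\tag{15}$$

**Proof.** Let $h$ be the equation of $\mathcal E(\boldsymbol M_r)$ corresponding to $\hat h$. Each equation involves at most $\alpha^5$ tensor entries, so $\|\hat h-h\|_1\le\alpha^5\xi$. Every $L\in\mathcal P_r$ therefore satisfies $|L(h\mu)|\le2\tau$.

Apply $L$ to (7). Up to errors of size $(\alpha/\gamma)^{O(1)}\tau$, the numbers $L(p_3(o))$ are nonnegative, they sum to one, and they express $L(\boldsymbol u_3)$ as a combination of the skills. Hence $\operatorname{dist}(L(\boldsymbol u_3),\Delta_{r_3})\le\varepsilon$ for every route and every feasible $L$.

Conversely, fix $o\in\mathcal O_s$. There are $\zeta^7$ routes with $r_3=s$, so by Assumption 4 one of them has $W_r(o^7)\ge\rho_0$. Let $L_o$ be evaluation at the solution in Theorem 3.3(i). Then $|L_o(\mu)|\le R^{10}$, $|L_o(\hat h\mu)|\le\tau/2$ and $L_o(q^2)\ge0$. So, within the hyperplane $L(1)=1$, the set $\mathcal P_r$ contains a ball around $L_o$ of radius $\min(1,\tau)/\alpha^{O(1)}$.

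For each route with $r_3=s$, maximize $\boldsymbol g^{\mathrm T}L(\boldsymbol u_3)$ and $-\boldsymbol g^{\mathrm T}L(\boldsymbol u_3)$ over $\mathcal P_r$ by the ellipsoid method (Grötschel et al., 1988), keeping only feasible points. Whenever such a ball exists, polynomially many iterations give a $\tau$-optimal point. The best vector $L(\boldsymbol u_3)$ found satisfies (15). □

We extract the vertices by the random projection scheme of Nascimento and Bioucas-Dias (2005). Let $\theta=1/(8\alpha^4)$ and start from an empty list. In each round, let $\boldsymbol P$ be the orthogonal projector onto the complement of the span of the list. Draw a uniform unit vector $\boldsymbol n$, and compute $\boldsymbol v$ as in (15) for $\boldsymbol g=\boldsymbol{Pn}$. Stop if $|\boldsymbol g^{\mathrm T}\boldsymbol v|\le\theta\gamma/4$, and otherwise append $\boldsymbol v$. At most $\alpha+1$ rounds are performed.

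**Lemma 3.6.** Suppose that Assumption 1 and (15) hold, and that $\varepsilon'=7\varepsilon/(\theta\gamma)$ is at most $\theta\gamma/8$. With probability at least $3/4$, the final list can be matched bijectively to the skills at $s$ with errors at most $\varepsilon'$.

**Proof.** We omit the subscript $s$. Suppose the listed vectors are within $\varepsilon'$ of distinct skills, and call these skills found. A found skill has $\|\boldsymbol P\boldsymbol\pi_o\|\le\varepsilon'$. If all skills are found, then $|\boldsymbol g^{\mathrm T}\boldsymbol v|\le\varepsilon'+\varepsilon\le\theta\gamma/4$ and the procedure stops.

Otherwise, replace the found columns of $\boldsymbol\Pi$ by their estimates. The smallest singular value remains at least $\gamma-\sqrt\alpha\,\varepsilon'\ge7\gamma/8$. For an unfound $o$ and any $o'\ne o$, the vectors $\boldsymbol P\boldsymbol\pi_o$ and $\boldsymbol P(\boldsymbol\pi_o\pm\boldsymbol\pi_{o'})$ therefore have norm at least $\gamma/2$.

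For a fixed unit vector $\boldsymbol d$, we have $P(|\boldsymbol n^{\mathrm T}\boldsymbol d|<\theta)\le\theta\sqrt\alpha$. So, except with probability $2\alpha^{5/2}\theta$, all these pairs satisfy

$$|\boldsymbol g^{\mathrm T}\boldsymbol\pi_o|\ge\theta\gamma/2,\qquad\big|\,|\boldsymbol g^{\mathrm T}\boldsymbol\pi_o|-|\boldsymbol g^{\mathrm T}\boldsymbol\pi_{o'}|\,\big|\ge\theta\gamma/2.$$

Then the maximizer $o^*$ of $|\boldsymbol g^{\mathrm T}\boldsymbol\pi_o|$ is unfound, and the procedure does not stop.

Let $\sum_o\beta_o\boldsymbol\pi_o\in\Delta$ be within $\varepsilon$ of $\boldsymbol v$. By (15), $\sum_o\beta_o|\boldsymbol g^{\mathrm T}\boldsymbol\pi_o|\ge|\boldsymbol g^{\mathrm T}\boldsymbol\pi_{o^*}|-2\varepsilon$, so $1-\beta_{o^*}\le4\varepsilon/(\theta\gamma)$. Since $\Delta$ has diameter at most $\sqrt2$,

$$\|\boldsymbol v-\boldsymbol\pi_{o^*}\|\le\varepsilon+\frac{4\sqrt2\,\varepsilon}{\theta\gamma}\le\varepsilon'.$$

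Over at most $\alpha$ such rounds, the failure probability is at most $2\alpha^{7/2}\theta\le1/4$. □

### 3.4 Proposed Method for HIL

Given the demonstration and the constants $\gamma,\kappa,\rho,\eta,\delta$, proceed as follows.

**Step 1:** In one pass, count the transitions and the state–action windows. Form the tensors (2).

**Step 2:** For each route, set up the program (14).

**Step 3:** For each state, run the procedure of Lemma 3.6 independently $O(\log(2\zeta/\delta))$ times.

**Step 4:** For each state, output a list that is within distance $2\varepsilon'$ of more than half of the lists. The distance between two lists is the largest error under their best bijective matching, and is infinite if their lengths differ.

**Theorem 3.7.** There is a polynomial $Q=Q(\zeta,\alpha,1/\gamma,1/\kappa,1/\rho)$ with the following property. Let Assumptions 1 and 2 hold, and let the kernels $\pi^t_{hi}$ be arbitrary. With probability at least $1-2\delta$, if the realized sequence satisfies Assumptions 3 and 4 and $Q\xi\le1$, then the method returns exactly $|\mathcal O_s|$ vectors at each state $s$, and these can be indexed so that

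$$\max_{s,\;o\in\mathcal O_s}\|\hat{\boldsymbol\pi}_{s,o}-\boldsymbol\pi_{s,o}\|\le Q\xi=Q\left(\eta+\frac{10}\kappa\sqrt{\frac{\zeta\alpha\ell}T}\right).$$

The running time is polynomial in $T,\zeta,\alpha,1/\gamma,1/\kappa,1/\rho$ and $\log(1/\delta)$.

**Proof.** Take $Q=8\varepsilon'/(\theta\gamma\xi)$, which is a polynomial in the stated quantities. The condition $Q\xi\le1$ is then the condition of Lemma 3.6. On the event of Lemma 3.2, Lemma 3.5 applies, so each repetition in Step 3 succeeds with probability at least $3/4$.

By Hoeffding's inequality, a strict majority of the repetitions succeeds at every state, with probability at least $1-\delta$. Any successful list then qualifies in Step 4. Any qualifying list is within $2\varepsilon'$ of a successful one, so its error is at most $3\varepsilon'\le Q\xi$. The method solves polynomially many programs of polynomial size. □

### 3.5 Semi-Markov Options

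An arbitrary high-level policy cannot be estimated from one trajectory, but a semi-Markov one can. Call the expert *semi-Markov* if, whenever a run starts at a time $t\ge2$, the conditional law of the later states and options depends on the earlier ones and on $t$ only through $i=(S_t,O_t)$. Let $\mathcal I$ be the set of pairs at which such a run can start. The *semi-Markov kernel* $\boldsymbol F_d[i,j]$ is the probability that a run started at $i$ lasts $d$ steps and is followed by a run started at $j$.

To speak of runs, we must match option names across states. The following condition on the realized sequence allows this.

**Assumption 5.** (Linkage). For each option $o$, join states $s$ and $s'$ if at least $\rho T$ indices $t$ have $S_{t:t+2}=(s,s',s)$ and $O_{t:t+2}=(o,o,o)$. This graph connects all states at which $o$ is available.

**Theorem 3.8.** There is a polynomial $Q'=Q'(D,\zeta,\alpha,1/\gamma,1/\kappa,1/\rho)$ and a polynomial-time algorithm with the following property. Let $D\ge1$, let $\Phi$ be known, and let Assumptions 1 and 2 hold. Let the expert be semi-Markov, with runs of length at least three. Suppose that $Q'\sqrt{\ell/T}\le1$. With probability at least $1-3\delta$, if Assumptions 4 and 5 hold and each $i\in\mathcal I$ starts at least $\rho T$ runs, then the algorithm finds $\mathcal I$, names the options correctly up to one global permutation, and returns estimates with

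$$\max_{i\in\mathcal I}\sum_{d=1}^D\sum_{j\in\mathcal I}\big|\hat{\boldsymbol F}_d[i,j]-\boldsymbol F_d[i,j]\big|\le Q'\sqrt{\ell/T}.$$

The proof is given in the Appendix.

### 3.6 Performance discussion

For $\eta=0$, the dependence on $T$ in Theorem 3.7 is optimal up to the logarithm, since the problem contains the estimation of a coin's bias. The bound depends on the high-level policy only through $\rho$ and $\eta$. Runs may stay short as $T$ grows, in which case individual switches generally cannot be located even when the skills are known.

The result complements that of Nguyen et al. (2023) and does not contain it. Their Markov experts may have runs of length one or two. If an expert switches with conditional probability at most $\beta$ per step, then the expected fraction of non-persistent windows is at most $9\beta^2$. For such experts, our bound has a term of second order in $\beta$ that does not vanish as $T$ grows.

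The degree of $Q$ and the size of (14) are large, and we have not tried to reduce them. We claim polynomial-time solvability, not practical efficiency.

## 4. COUNTEREXAMPLES

This section shows that three hypotheses of Theorem 3.4 are needed. Each example has two options and the actions $\pm1$.

**Theorem 4.1.** In each of the following cases, there are two experts in the same environment that have different sets of skills, generate the same law of demonstrations for every $T$, and satisfy all remaining hypotheses of Theorem 3.4.

(a) Runs are required to last only two steps.

(b) Assumption 2 is dropped, and runs after the first last at least $k$ steps, for any given $k\ge3$.

(c) Coverage is dropped, and runs last at least $k$ steps, for any given $k\ge3$.

**Proof.** (a) Take one state. The expert divides time into blocks of length two and draws an option independently for each block. The law of a block depends only on the first two moments of the drawn option's mean action.

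The first expert uses the means $1/3$ and $-1/3$ with equal probabilities. The second uses $2/3$ with probability $1/5$ and $-1/6$ with probability $4/5$. Both have first moment $0$ and second moment $1/9$. Both have linearly independent skills, and both keep each option for seven steps with positive probability.

(b) Let $S_1=1$ and $S_{t+1}=A_t$. For $0<\vartheta\le1/(4k)$, let the options be $\pm1$, with $\pi_{lo}(a|s,o)=(1+\vartheta oa)/2$. We construct a high-level policy with $P(O_t=1|A_{1:t-1})=1/2$ for all $t$. The actions are then independent and uniform, whatever the value of $\vartheta$.

Let $O_1$ be uniform. Suppose that the property holds through time $t$, and that a switch at each time $2\le t'\le t$ had probability $\vartheta/2$ given $A_{1:t'-1}$. By Bayes' rule, $P(O_t=A_t|A_{1:t})=(1+\vartheta)/2$. Each observed action multiplies the conditional probability of an earlier switch by at most $1+\vartheta$. So, given $A_{1:t}$, a switch at one of the times $t-k+2,\dots,t$ has probability at most

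$$\frac{k\vartheta}2(1+\vartheta)^k\le\frac{e^{1/4}}8<\frac14.$$

The event that $O_t=A_t$ and no such switch occurred therefore has conditional probability $q\ge1/4$. On this event, switch at time $t+1$ with probability $\vartheta/(2q)\le1/2$. Otherwise keep the option. This rule is admissible because $S_{1:t+1}$ reveals $A_{1:t}$.

The rule moves conditional mass exactly $\vartheta/2$ from option $A_t$ to option $-A_t$, which completes the induction. Runs after the first last at least $k$ steps. Coverage holds because no switch is certain and every action has positive probability.

(c) Let the state move around a directed cycle of length $k+1$, regardless of the action. Fix a state $s$ and start at its successor. Choose two independent skills at each state. The first expert changes option once per lap. It does so on entering $s$ with probability $1/3$, and otherwise on leaving $s$.

The second expert always changes option on leaving $s$. Its skills at $s$ are $(2\boldsymbol\pi_{s,1}+\boldsymbol\pi_{s,2})/3$ and $(\boldsymbol\pi_{s,1}+2\boldsymbol\pi_{s,2})/3$, and its other skills are those of the first expert. When both start in the same option, they produce independent actions with the same distributions. All runs last at least $k$ steps. □

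## 5. CONCLUSIONS AND FUTURE WORK

Given independent skills, shared successors and coverage, a minimum duration of three steps can replace the Markov model of the high-level policy in HIL, and a minimum of two cannot. The low-level policies are then recoverable in polynomial time from one unsegmented demonstration. With known dynamics and the additional coverage conditions of Theorem 3.8, so is the kernel of a semi-Markov expert. It remains open whether the semidefinite program can be replaced by a few matrix decompositions, and whether the seven-step window in Assumption 4 can be shortened.

## Appendix A. RECOVERY OF THE SEMI-MARKOV KERNEL

We prove Theorem 3.8. Call an error *small* if it is at most $\sqrt{\ell/T}$ times a fixed polynomial in the arguments of $Q'$. By enlarging $Q'$, we may assume that $D/T$ and the small errors below are less than the inverse-polynomial thresholds with which we compare them.

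*Surrogate labels.* Apply Theorem 3.7 with $\eta=0$, and compute $\hat\chi_t$ from (13) using the estimated skills. For two matrices of full column rank whose singular values are at least $\gamma/2$, the distance between their Moore–Penrose inverses is $O(\gamma^{-2})$ times the distance between the matrices. Hence $\hat\chi_t-\chi_t$ is uniformly small.

Consider the frequency of a pattern that constrains the states and options at up to four distinct time offsets. Estimate it by replacing each option indicator by $\hat\chi$. With $\chi$ in place of $\hat\chi$, the estimate is conditionally unbiased given $\mathcal F$, and one action changes it by $O((\kappa\gamma)^{-4}/T)$. We use $O(\zeta^2\alpha^2D)$ such patterns. By McDiarmid's inequality, all their estimates have small error, except with probability $\delta$.

*Names.* For a skill $b$ at $s$ and a skill $c$ at $s'$, estimate the frequency of the consecutive pairs $(s,b),(s',c),(s,b)$. Link the two skills if the estimate exceeds $\rho/2$. If they belong to different options, the true frequency is zero by persistence, so no false link is made. Every link in Assumption 5 is found. The connected components are therefore the options.

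*Run starts.* For $i=(s,o)$, let $B_t(i)=\mathbb I\{S_t=s,\ O_{t-1}\ne o,\ O_t=o\}$. Its surrogate is $\mathbb I\{S_t=s\}(1-\hat\chi_{t-1}(o))\hat\chi_t(o)$. We obtain estimates with small error of

$$n_i=\frac1T\sum_{t=2}^{T-D}B_t(i),\qquad n_{ijd}=\frac1T\sum_{t=2}^{T-D}B_t(i)B_{t+d}(j)\quad(3\le d\le D).$$

We have $n_i\ge\rho-(D+1)/T\ge3\rho/4$ for $i\in\mathcal I$, and $n_i=0$ otherwise. Thresholding the estimates at $\rho/2$ recovers $\mathcal I$.

Let $\boldsymbol U_d[i,j]$ be the probability that some run starts at $j$ exactly $d$ steps after a run started at $i$. Then $\boldsymbol U_0=\mathbf I$ and $\boldsymbol U_1=\boldsymbol U_2=\mathbf 0$. The variable $B_t(i)(B_{t+d}(j)-\boldsymbol U_d[i,j])$ lies in $[-1,1]$. It has mean zero given the states and options up to time $t$, and it is determined by time $t+D$. On each residue class of $t$ modulo $D$, these variables are therefore martingale differences. By Azuma's inequality and a union bound, all differences $n_{ijd}-n_i\boldsymbol U_d[i,j]$ are small, except with probability $\delta$. Thus $\hat{\boldsymbol U}_d[i,j]=\hat n_{ijd}/\hat n_i$ has small error. For $d\le2$ we use the known values.

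*Inversion.* Conditioning on the end of the first run gives the Markov renewal equation $\boldsymbol U_d=\sum_{k=1}^d\boldsymbol F_k\boldsymbol U_{d-k}$ (Çinlar, 1969). Regard $\boldsymbol U=\sum_d\boldsymbol U_dz^d$ and $\boldsymbol F=\sum_d\boldsymbol F_dz^d$ as matrix polynomials modulo $z^{D+1}$, with the submultiplicative norm

$$\|\boldsymbol H\|=\max_i\sum_{d,j}|\boldsymbol H_d[i,j]|.$$

The renewal equation says that $\boldsymbol U^{-1}=\mathbf I-\boldsymbol F$, and so $\|\boldsymbol U^{-1}\|\le2$. Set $\hat{\boldsymbol F}=\mathbf I-\hat{\boldsymbol U}^{-1}$. The error $e=\|\hat{\boldsymbol U}-\boldsymbol U\|$ is small, and we may assume $e\le1/4$. The Neumann series gives

$$\|\hat{\boldsymbol F}-\boldsymbol F\|\le\frac{4e}{1-2e}\le8e.$$

Finally, run the argument with $\delta/2$ in place of $\delta$, which changes $\ell$ by at most a constant factor. The total failure probability is then less than $3\delta$. □

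## REFERENCES

Allman, E.S., Matias, C., and Rhodes, J.A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A), 3099–3132.

Anandkumar, A., Ge, R., Hsu, D., Kakade, S.M., and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15, 2773–2832.

Anandkumar, A., Hsu, D., Janzamin, M., and Kakade, S.M. (2015). When are overcomplete topic models identifiable? Uniqueness of tensor Tucker decompositions with structured sparsity. *Journal of Machine Learning Research*, 16.

Balsells-Rodas, C., Wang, Y., and Li, Y. (2024). On the identifiability of switching dynamical systems. In *International Conference on Machine Learning*. arXiv:2305.15925.

Barak, B., Kelner, J.A., and Steurer, D. (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. In *ACM Symposium on Theory of Computing*.

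Çinlar, E. (1969). Markov renewal theory. *Advances in Applied Probability*, 1(2), 123–187.

Daniel, C., Van Hoof, H., Peters, J., and Neumann, G. (2016). Probabilistic inference for determining options in reinforcement learning. *Machine Learning*, 104(2), 337–357.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hao, N., Niu, Y.S., and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electronic Journal of Statistics*, 17. arXiv:2108.09431.

Hopkins, S.B. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. In *ACM Symposium on Theory of Computing*.

Hsu, D., Kakade, S.M., and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5), 1460–1480.

Lasserre, J.B. (2001). Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3), 796–817.

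Melnyk, I. and Banerjee, A. (2017). A spectral algorithm for inference in hidden semi-Markov models. *Journal of Machine Learning Research*, 18. arXiv:1407.3422.

Müller, H.G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Annals of Statistics*, 27(1), 299–337.

Nascimento, J.M.P. and Bioucas-Dias, J.M. (2005). Vertex component analysis: A fast algorithm to unmix hyperspectral data. *IEEE Transactions on Geoscience and Remote Sensing*, 43(4), 898–910.

Nguyen, N., Molloy, T.L., Nair, G.N., and Paschalidis, I.C. (2023). A spectral method of moments for hierarchical imitation learning. *IFAC-PapersOnLine*, 56(2).

Parrilo, P.A. (2003). Semidefinite programming relaxations for semialgebraic problems. *Mathematical Programming*, 96(2), 293–320.

Sutton, R.S., Precup, D., and Singh, S. (1999). Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112(1), 181–211.

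Zhang, Z. and Paschalidis, I.C. (2021). Provable hierarchical imitation learning via EM. In *International Conference on Artificial Intelligence and Statistics*, 883–891.
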